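\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathbb O}
\newcommand{\PP}{\mathsf P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[The Joint Law of the Eigenvalues]{The Joint Law of the Eigenvalues of Sample Covariance Matrices with Dependent Gaussian Data}
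\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Friesen, L\"owe and Stolz showed that Chebyshev polynomials still diagonalize the fluctuations of a sample covariance matrix when the data are dependent within small classes. We determine the asymptotic joint law of all eigenvalues for real Gaussian data. We assume that rows and columns are isotropic on average, that the aspect ratio has a positive limit other than $1$, and that the covariance of the entries has bounded norm. The covariance may be singular, so entries may be repeated. If an associated linear map has a spectral gap, the law is close in total variation to the Wishart law, reweighted by an explicit function of the Chebyshev traces. If the gap closes, the two laws are asymptotically singular.
\end{abstract}

\maketitle

\section{Introduction}

Let $Y_n$ be a real $s\times t$ data matrix, with $s$ and $t$ of order $n$, and let
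$$W_n=\frac1n\,Y_nY_n^T$$
be its sample covariance matrix. For independent standardized entries the empirical spectral measure of $W_n$ tends to the Mar\v{c}enko--Pastur law. Traces of polynomials in $W_n$ have Gaussian fluctuations \cite{Jon}, which are asymptotically independent for shifted Chebyshev polynomials \cite{CD,KMS}. If the entries are also Gaussian, the joint law of all eigenvalues is explicit. We call it the Wishart law.

How much of this survives when the entries are dependent? Schenker and Schulz-Baldes \cite{SSB1,SSB2} proposed to divide the entries into small independent classes of arbitrary shape, with no restriction on the dependence within a class. Hofmann-Credner and Stolz \cite{HCS} proved the Mar\v{c}enko--Pastur law in this setting. Friesen, L\"owe and Stolz \cite{FLS} then showed that, if few dependent pairs share a row or a column, the Chebyshev traces remain asymptotically Gaussian and uncorrelated. Their variances, however, do change. So the dependence is visible in the spectrum, and it is natural to ask whether it is visible anywhere else than in these traces.

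In this paper we answer the question for jointly Gaussian entries. We assume that $\E Y_nY_n^T$ and $\E Y_n^TY_n$ are multiples of the identity, that $s/t$ has a limit other than $1$, and that the covariance of the entries has bounded norm. There are then two regimes, distinguished by a spectral gap. If the gap stays open, the Chebyshev traces are asymptotically sufficient: given their values, the whole spectrum has the conditional Wishart law, up to an error that vanishes in total variation. The two laws are then mutually contiguous, with an explicit likelihood ratio. In particular no test based on the eigenvalues detects the dependence consistently, and the largest eigenvalue and the gaps have their Wishart limits. If the gap closes, the laws become singular. Sufficiency also holds when the norm and the inverse gap grow more slowly than every power of $n$, which is the growth allowed for the classes in \cite{FLS}.

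Local universality for correlated Hermitian matrices was proved in \cite{Che,EKS}, and a mesoscopic central limit theorem in \cite{EL}. These results allow non-Gaussian and non-isotropic entries, which we do not. But they concern particular statistics, and they require the covariance to be bounded from below, which excludes repeated entries. The law of the whole spectrum has been analyzed when a formula for its density is available, for spiked models \cite{OMH} and by transport maps for matrix models \cite{BFG,FG}. Chen and Li \cite{CL} compare spectra in total variation after independent Gaussian noise has been added. In our setting no noise is added, and $Y_n$ may live on a subspace whose dimension is an arbitrarily small fraction of $st$. The main step is to show that the noise is there nevertheless: after a random rotation, $Y_n$ is extremely close in law to a matrix with an independent standard Gaussian component.

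The results are stated in Section \ref{results}. Section \ref{facts} collects estimates based on integration by parts, and Section \ref{clt} applies them to Chebyshev traces of growing degree. In Section \ref{transv} we show that rotations supply the directions in which the covariance is degenerate. The Gaussian component is extracted in Section \ref{hidden}, and Sections \ref{suff} and \ref{lr} conclude the proofs. A rigidity estimate is deferred to the appendix.

\section{Set-up and main results}\label{results}

Let $s/n\to\kappa$ and $t/n\to\mu$, where $0<\kappa<\mu<\infty$. The case $\kappa>\mu$ follows by transposition. Let $Y=Y_n$ be a real $s\times t$ matrix with centered, jointly Gaussian entries. Its covariance $\Sigma$ is the operator on $\R^{s\times t}$ with $\langle Z,\Sigma Z\rangle=\E\langle Z,Y\rangle^2$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\Tr$ for the trace of an operator that acts on matrices. We always assume
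\begin{itemize}
\item[(H1)] $\E YY^T=tI_s$ and $\E Y^TY=sI_t$,
\item[(H2)] $\|\Sigma\|=O(n^\eps)$ for all $\eps>0$.
\end{itemize}
Put $N=\sqrt{st}$, $b=\sqrt{s/t}$ and $q=b+b^{-1}$. Let $x_1\ge\dots\ge x_s$ be the eigenvalues of $YY^T/N-q$. In this variable the Mar\v{c}enko--Pastur law is
$$\mathrm{MP}(dx)=\frac{\sqrt{4-x^2}}{2\pi b\,(x+q)}\,dx,\qquad |x|\le2.$$
Denote by $\PP_n$ the law of $(x_1,\dots,x_s)$, and by $\PP_n^0$ the Wishart law, which corresponds to $\Sigma=1$. Let $T_k$ and $U_k$ be the Chebyshev polynomials given by $T_k(2\cos\vartheta)=2\cos k\vartheta$ and $U_k(2\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$. For $k\ge1$ the centered Chebyshev traces are
\begin{equation}\label{tau}
\tau_k=\sum_iT_k(x_i)-s\int T_k\,d\mathrm{MP}=\sum_iT_k(x_i)+(t-s)(-b)^k+N\delta_{k1}.
\end{equation}

The dependence will enter through the self-adjoint map
$$\cS[X]=\E HXH,\qquad\text{where}\quad H=\frac1{\sqrt N}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}.$$
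Let $J_1,J_2$ be the projections onto the first $s$ and the last $t$ coordinates. By (H1), $\cS[J_1]=bJ_2$ and $\cS[J_2]=b^{-1}J_1$, so $\cS$ has the eigenvalues $\pm1$ on their span. Define
$$\varrho_n=\text{the norm of $\cS$ on }\{J_1,J_2\}^\perp.$$
The inequality $\langle X',\cS[X]\rangle^2\le\E|HX'|^2\,\E|XH|^2$, applied blockwise, shows that $\cS$ has norm $1$ on block diagonal matrices and norm at most $b$ on block off-diagonal ones. Thus $\varrho_n\le1$. Moreover,
\begin{equation}\label{HS}
4\le\Tr\cS^2=4N^{-2}\Tr\Sigma^2\le4\|\Sigma\|.
\end{equation}
With $\mathcal F[X]=X^T$, put $m_1=0$, $v_1=\frac12\Tr\cS^2$ and
$$m_k=\tfrac12\Tr(\cS^k\mathcal F),\qquad v_k=k\Tr\cS^{2k}\qquad(k\ge2).$$
Let $m_k^0=(1+(-1)^k)/2$. By \eqref{HS}, for $k\ge2$,
\begin{equation}\label{decay}
|m_k-m_k^0|\le2\|\Sigma\|\varrho_n^{k-2},\qquad \tfrac12\varrho_n^{2k}\le\frac{v_k}{2k}-1\le2\|\Sigma\|\varrho_n^{2k-2}.
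\end{equation}
For $\Sigma=1$ one has $v_1=2$, $m_2=1$ and $\varrho_n=1/N$.

Fix a sufficiently small absolute constant $c_0>0$ and put $d=\lfloor n^{c_0}\rfloor$ and $\tau=(\tau_1,\dots,\tau_d)$. Let $\gamma_n$ be the product of the normal laws with means $m_k$ and variances $v_k$, $k\le d$. Let $\gamma_n^0$ be the product with means $m_k^0$ and variances $2k$. Our first result says that the spectrum is obtained by drawing the traces from $\gamma_n$ and everything else from the Wishart law.

\begin{theorem}\label{main}
Assume {\rm(H1)}, {\rm(H2)} and
\begin{itemize}
\item[{\rm(H3)}] $(1-\varrho_n)^{-1}=O(n^\eps)$ for all $\eps>0$.
\end{itemize}
Then, for any version of the conditional law,
$$\dtv\Big(\PP_n,\ \int\PP_n^0(\,\cdot\mid\tau=y)\,\gamma_n(dy)\Big)=O(n^{-1/5}).$$
\end{theorem}

For covariances of bounded norm this leads to a dichotomy. Put
$$L_n=\frac{d\gamma_n}{d\gamma_n^0}(\tau)=\prod_{k=1}^d\sqrt{\frac{2k}{v_k}}\exp\Big(\frac{(\tau_k-m_k^0)^2}{4k}-\frac{(\tau_k-m_k)^2}{2v_k}\Big).$$

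\begin{theorem}\label{dich}
Assume {\rm(H1)} and $\sup_n\|\Sigma\|<\infty$.
\begin{itemize}
\item[(a)] If $\limsup\varrho_n<1$, then $\PP_n$ and $\PP_n^0$ are mutually contiguous. For some $a>0$,
$$\sup_B\Big|\PP_n(B)-\int_B(L_n\wedge n^{1/10})\,d\PP_n^0\Big|=O(n^{-a}),$$
where $B$ runs over the Borel subsets of $\R^s$.
\item[(b)] If $\varrho_n\to1$ along a subsequence, then $\dtv(\PP_n,\PP_n^0)\to1$ along it.
\end{itemize}
\end{theorem}

In case (a), every property that Wishart spectra have with probability tending to $1$ carries over. So do limit laws on the local scale.

\begin{cor}\label{local}
Under the assumptions of Theorem \ref{dich}{\rm(a)}, let $\varphi\in C^1_c(\R^j)$ and
$$F_n=\varphi\big(n^{2/3}(x_1-2),\dots,n^{2/3}(x_j-2)\big)\quad\text{or}\quad F_n=\varphi(a_n\Delta_1,\dots,a_n\Delta_j).$$
Here $a_n>0$ is arbitrary, and each $\Delta_l$ is the smallest gap, the largest gap, or a gap $x_i-x_{i+1}$ with deterministic $i=i(n)$. Then $\int F_n\,d\PP_n-\int F_n\,d\PP_n^0\to0$. In particular, the Tracy--Widom limit of \cite{Joh} holds for $x_1$.
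\end{cor}

\begin{remark}\label{classes}
Consider the model of \cite{FLS} with jointly Gaussian entries of variance $1$. Suppose that the classes have at most $\beta_2(n)$ elements and that no class meets a row or a column twice, that is, $\beta_0(n)=0$. Then (H1) holds and $\|\Sigma\|\le\beta_2(n)$. The map $\cS$ annihilates the diagonal matrices in $\{J_1,J_2\}^\perp$, and Schur's test bounds it on matrices with zero diagonal. If any two rows meet at most $\alpha t$ common classes, and any two columns at most $\alpha's$, we obtain $\varrho_n\le\max(b,\sqrt{\alpha\alpha'})$. For example, if the rows consist of $L$ consecutive time lags of each of $s/L$ independent white noise series, then $\alpha'=1-1/L$. Theorem \ref{main} applies as long as $L=n^{o(1)}$.
\end{remark}

\begin{remark}
Let $s$ be odd and $Y=(X\ X')$, where $X$ is a standard Gaussian matrix indexed by $(\mathbb Z/s\mathbb Z)^2$. Put $X'_{i+j,i-j}=X_{ij}$ for $j\ne0$, and fill the diagonal of $X'$ with new standard variables. Almost every entry of $Y$ thus occurs twice. Any two lines of $Y$ meet at most two common classes, so $\varrho_n\le2/N$. One checks that $m_2=1$ and $v_1\to4$. Hence $L_n$ reduces asymptotically to $2^{-1/2}\exp(\tau_1^2/8)$. Under the Wishart law, $\tr W_n$ is independent of $W_n/\tr W_n$. So the spectrum of $W_n/\tr W_n$ has the same law as for independent entries, up to $o(1)$ in total variation.
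\end{remark}

We do not treat non-Gaussian entries or the case $\kappa=\mu$. Some smoothness is certainly needed, since for discrete entries $\PP_n$ and $\PP_n^0$ are singular.

\section{Some facts about Gaussian integration by parts}\label{facts}

The letters $C,c$ denote positive constants. They are absolute when they occur as exponents of $n$, $M$ or $\ell$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. Hypothesis (H3) is not used before Section \ref{transv}.

Write $H=\sum_\alpha g_\alpha A_\alpha$ with a standard Gaussian vector $g$. We identify matrices with tensors that have two legs, so that $\cS=\sum_\alpha A_\alpha\otimes A_\alpha$. We shall constantly use the bound
\begin{equation}\label{cov}
\sum_\alpha\langle A_\alpha,X\rangle^2\le\frac{2\|\Sigma\|}N|X|^2.
\end{equation}
The divergence $\delta(X_\alpha)=\sum_\alpha(g_\alpha X_\alpha-\partial_\alpha X_\alpha)$ is the adjoint of $\nabla$. We put $\cN=\delta\nabla$, and all Ornstein--Uhlenbeck processes have generator $-\cN/2$. Pisier's inequality \cite{Pis} states that $\E\psi(F-\E F)\le\E\psi(\frac\pi2\sum g'_\alpha\partial_\alpha F)$ for convex $\psi$ and an independent copy $g'$. It gives
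\begin{equation}\label{poinc}
\E|F-\E F|^p\le C_p\,\E|\nabla F|^p.
\end{equation}
For symmetric matrices $F$ of size $n^{O(1)}$, combined with the noncommutative Khintchine inequality (see \cite{Tro}), it gives
\begin{equation}\label{mpoinc}
\E\|F-\E F\|^p\le C_p(\log n)^{p/2}\,\E\Big\|\sum_\alpha(\partial_\alpha F)^2\Big\|^{p/2}.
\end{equation}

Let $\mathcal E=\{\max_i|x_i|\le2+n^{-1/5}\}$. Then $\mathbb P(\mathcal E^c)\le e^{-\sqrt n}$ for large $n$. To see this, apply \cite[Theorem 2.1]{BBvH} to $X=J_1-J_2+H$. It states that, outside an event of probability $e^{-r^2}$, the spectrum of $X$ lies within $C(v^{1/2}\|\E H^2\|^{1/4}\log^{3/4}n+vr)$ of that of its free model, where $v^2=2\|\Sigma\|/N$. The moments of the free model involve only the action of $\cS$ on $J_1,J_2$, so its spectrum is the same as for $\Sigma=1$. The positive eigenvalues of $X$ are $(1+q+x_i)^{1/2}$, and it remains to take $r=n^{1/4}$.

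Put $D=\E H^2=b^{-1}J_1+bJ_2$. As in \cite{KMS,FS}, it is convenient to work with polynomials of the second kind. Define $Q_k=Q_k(H)$ by
$$\sum_{k\ge0}u^kQ_k=(1-uH+u^2D)^{-1},$$
and $Q_k=0$ for $k<0$. The resolvent identity and the recursion $Q_{k+1}=HQ_k-DQ_{k-1}$ give
\begin{gather}
Q_k(H)-Q_k(H')=\sum_{i+j=k-1}Q_i(H)(H-H')Q_j(H'),\label{Q1}\\
Q_iQ_j=Q_{i+j}+Q_{i-1}DQ_{j-1},\qquad DQ_j=Q_jD^{(-1)^j},\label{Q2}\\
Q_{2k+1}=HU_k(H^2-q),\qquad Q_{2k}=U_k(H^2-q)+D^{-1}U_{k-1}(H^2-q).\label{Q3}
\end{gather}
On $\mathcal E$ the kernel of $H$ lies in the range of $J_2$, and $Q_{2k}$ equals $(-b)^k$ on it. Hence $\|Q_k\|\le C(k+1)$ on $\mathcal E$ for $k=O(n^{1/10})$.

In this section and the next, all indices are $O(M)$, where $2\le M\le n^c$ and $c$ is small. The event $\mathcal E^c$ then contributes $O(\exp(-n^{1/3}))$ to all moments that occur, and we omit it. We write $F=O_*(a)$ if the $L^p$ norm of $|F|$ is at most $M^Cn^{o(1)}a$ for every fixed $p$.

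\begin{lemma}\label{wick}
For $k\ge1$, $i,j\ge0$ and deterministic $X$,
$$\cS[XQ_k]=O_*(n^{-1/2}\|X\|),\qquad\delta(Q_iA_\alpha Q_j)=Q_{i+j+1}+O_*(n^{-1/2}).$$
In particular, $\cN Q_k=kQ_k+O_*(n^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{Q1}, \eqref{cov} and \eqref{HS}, the gradient of $\cS[XQ_k]$ is $O_*(n^{-1/2}\|X\|)$. By \eqref{poinc}, so is its deviation from the mean. Next, \eqref{Q1} gives
\begin{equation}\label{skor}
Q_{k+1}=\delta(A_\alpha Q_k)+\sum_{i=1}^{k-1}\cS[Q_i]Q_{k-1-i}.
\end{equation}
So $a_k=|\E Q_k|$ satisfies $a_1=a_2=0$ and, for $k\ge2$,
$$a_{k+1}\le a_{k-1}+\sum_{i=1}^{k-2}a_ia_{k-1-i}+O_*(n^{-1/2}).$$
By induction $a_k=O_*(n^{-1/2})$, which proves the first claim. Now expand $\delta(Q_iA_\alpha Q_j)$ using \eqref{Q1}, and drop the terms that contain some $\cS[Q_k]$ with $k\ge1$. What remains is $Q_iHQ_j-Q_iDQ_{j-1}-Q_{i-1}DQ_j$, which equals $Q_{i+j+1}$ by \eqref{Q2}.
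\end{proof}

Let $\cS_{ij}$ denote $\cS$ acting on the legs $i$ and $j$ of a tensor.

\begin{lemma}\label{legs}
Let $l\le4$ and $k_1,\dots,k_l\ge1$. Up to $O_*(n^{-1/2})$ in operator norm,
$$\E\,Q_{k_1}\otimes\dots\otimes Q_{k_l}=\sum_\pi\prod_{\{i,j\}\in\pi}\delta_{k_ik_j}\cS_{ij}^{k_i},$$
where $\pi$ runs over the pair partitions of $\{1,\dots,l\}$.
\end{lemma}

\begin{proof}
Denote the left side by $E_{\mathbf k}$, allowing indices to vanish, and apply it to a fixed unit tensor. If $k_i\ge1$, replace $Q_{k_i}$ by $\delta(Q_{k_i-1}A_\alpha)$ and integrate by parts. The derivative of leg $j$ is a sum of terms $Q_aA_\alpha Q_{a'}$. Those with $a'\ge1$ are negligible, by the first claim of Lemma \ref{wick} applied to the slices of the tensor. Thus
\begin{equation}\label{rec}
E_{\mathbf k}=\sum_{j\ne i}E_{\mathbf k-e_i-e_j}\cS_{ij}+O_*(n^{-1/2}).
\end{equation}
Further, $\|\cS_{12}\cS_{13}\|^2\le\Tr(\cS_{12}^2\cS_{13}^2)=\tr B^2$, where $B=\sum_{\alpha,\beta}\langle A_\alpha,A_\beta\rangle A_\alpha A_\beta$. By \eqref{cov}, $0\le B\le2\|\Sigma\|D/N$, so $\|\cS_{12}\cS_{13}\|=O_*(n^{-1/2})$. Multiplying \eqref{rec} by $\cS_{ij}$ therefore gives
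$$E_{\mathbf k}\cS_{ij}=E_{\mathbf k-e_i-e_j}\cS_{ij}^2+O_*(n^{-1/2})\qquad\text{if }(k_i,k_j)\ne(0,0).$$
Iterate this in each term of \eqref{rec}, using $\|\cS\|=1$, and conclude by induction on $l$.
\end{proof}

\section{Chebyshev traces of growing degree}\label{clt}

We need the central limit theorem for a growing number of traces and in total variation. For the use of Gaussian calculus in such questions see \cite{Cha,NPS}. Put $\Gamma_{kl}=\langle\nabla\tau_k,\nabla\tau_l\rangle$. Let $\cA=\sum_\alpha A_\alpha\otimes A_\alpha$, now regarded as a tensor with four legs, so that $|\cA|^2=\Tr\cS^2$.

\begin{prop}\label{tvclt}
For $k,l\le M$ we have $\tau_k=O_*(1)$ and
\begin{equation}\label{eigen}
\cN\tau_k=2k(\tau_k-m_k)+O_*(n^{-1/2}),\qquad\Gamma_{kl}=2kv_k\delta_{kl}+O_*(n^{-1/2}).
\end{equation}
Moreover, the law of $\tau$ is within $O(n^{-1/3})$ of $\gamma_n$ in total variation.
\end{prop}

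\begin{proof}
By \eqref{tau}, $\sum_k\tau_ku^{2k}/k=Nu^2-\log\det(1-uH+u^2D)$. Differentiation in $g_\alpha$ and in $u$ gives
$$\partial_\alpha\tau_k=k\langle A_\alpha,Q_{2k-1}\rangle,\qquad2\tau_k=\tr Q_{2k}-(1-\delta_{k1})\tr DQ_{2k-2}.$$
Taking the trace in \eqref{skor}, we obtain the exact identity
\begin{equation}\label{exact}
\cN\tau_k=2k\tau_k-ke_k,\qquad e_k=\sum_{i,j\ge1,\ i+j=2k-2}\langle\cS[Q_i],Q_j\rangle.
\end{equation}
By \eqref{cov} and Lemma \ref{wick}, $\nabla\tau_k=O_*(1)$, while $\|\nabla^2\tau_k\|$, $\nabla\Gamma_{kl}$ and $\nabla e_k$ are $O_*(n^{-1})$. In view of \eqref{poinc}, it remains to compute the means of $\Gamma_{kl}$ and $e_k$. Lemma \ref{wick} and one integration by parts give, up to $O_*(n^{-1/2})$,
\begin{align*}
\E\Gamma_{kl}&=kl\sum_{i+j=2k-2}\ \sum_{\alpha,\beta}\E\tr(A_\alpha Q_iA_\beta Q_j)\tr(A_\alpha Q_hA_\beta)\qquad(h=2l-2),\\
\E e_k&=\sum_{i+j+h=2k-4}\ \sum_{\alpha,\beta}\E\tr(A_\alpha Q_iA_\beta Q_jA_\alpha Q_hA_\beta).
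\end{align*}
Each inner sum is a matrix element of $\E Q_i\otimes Q_j\otimes Q_h\otimes1$ between two copies of $\cA$ with permuted legs. By Lemma \ref{legs} it is negligible unless one index vanishes and the other two agree. It is also negligible if these two are positive and belong to neighbors of the same factor $A_\alpha$ or $A_\beta$. Indeed, $\sum_\alpha\cS[A_\alpha]\otimes A_\alpha=O_*(n^{-1})$ by \eqref{cov}. In $\E\Gamma_{kl}$ only $(i,j)=(h,0)$ and $(0,h)$ remain. Each contributes $\Tr\cS^{2k}$, and they coincide if $k=1$. In $\E e_k$ only $j=0$, $i=h=k-2$ remains, and it contributes $\Tr(\cS^k\mathcal F)$. This proves \eqref{eigen}. In particular $\E\tau_k=m_k+O_*(n^{-1/2})$, so $\tau_k=O_*(1)$.

Now take $M=d$. Let $\chi$ be a smooth cutoff of $|\Gamma-\operatorname{diag}(2kv_k)|$, equal to $1$ below $1/4$ and to $0$ above $1/2$. For a test vector field $\xi$ on $\R^d$,
$$\E\,\chi^2\operatorname{div}\xi(\tau)=\E\big\langle\xi(\tau),\delta(\chi^2\Gamma^{-1}\nabla\tau)\big\rangle.$$
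By the above bounds, the $k$-th component of this divergence is $\chi^2(\tau_k-m_k)/v_k+\chi\,O_*(n^{-1/2})$. So the law of $\tau$ under the weight $\chi^2/\E\chi^2$ has Fisher information $O_*(n^{-1})$ relative to $\gamma_n$. Since $\chi=1$ w.o.p., the Gaussian logarithmic Sobolev inequality and Pinsker's inequality bound the total variation distance by $d^Cn^{-1/2+o(1)}$.
\end{proof}

\section{The covariance on almost commuting matrices}\label{transv}

In Sections \ref{transv} to \ref{suff} we assume (H3). Let $\OO$ be the space of symmetric block off-diagonal matrices. We identify it with $\R^{s\times t}$ and let $\Sigma$ act on it. A matrix $Z\in\OO$ is orthogonal to all infinitesimal rotations of $Y$ exactly when it commutes with $H$. The aim of this section is to show that $\Sigma$ is nondegenerate near such matrices.

\begin{prop}\label{trans}
For every $\eps>0$, w.o.p.,
$$\langle Z,\Sigma Z\rangle+|[H,Z]|^2\ge n^{-\eps}|Z|^2\qquad\text{for all }Z\in\OO.$$
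\end{prop}

On $\mathcal E$ the spectrum of $H$ lies in $\Omega=\{0\}\cup\{\lambda:|\lambda^2-q|\le2+n^{-1/5}\}$, and $0$ is at distance at least $c$ from the rest of $\Omega$. Let $\omega_1$ be the symmetric law under which $\lambda^2-q$ has law $\mathrm{MP}$. Put $\omega=\omega_2=b^2\omega_1+(1-b^2)\delta_0$. We have $Q_kJ_a=p_k^a(H)J_a$ with monic polynomials $p_k^a$ whose Jacobi parameters alternate between $b^{-1}$ and $b$. These are the orthogonal polynomials of $\omega_a$. Their squared norms lie in $[b,b^{-1}]$, and $|p_k^a|\le C(k+1)$ on the support of $\omega_a$.

Consider a deterministic tensor $X$ with $1\le l\le4$ \emph{active} legs, and possibly further legs. Call it \emph{admissible} if $|X|\le n^{o(1)}$ and the contraction of any two active legs with $J_1$ or $J_2$ has norm at most $n^{1/4}$. Call it \emph{light} if, as a map from any one active leg to all other legs, it has norm at most $n^{-1/9}$. For a function $\phi$ on $\Omega^l$, let $\phi(H)$ be obtained by substituting $H$ on each active leg. Let $\|\phi\|_L$ be the sum of its supremum norm and its Lipschitz constant.

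\begin{lemma}\label{flat}
If $X$ is admissible, then w.o.p., for all $\phi\ge0$,
$$\langle X,\phi(H)X\rangle\le n^{o(1)}|X|^2\int\phi\,d\omega^{\otimes l}+n^{-c}\|\phi\|_L.$$
The same holds simultaneously for any family of $e^{O(n)}$ light admissible tensors.
\end{lemma}

\begin{proof}
Extend $\phi$ to a nonnegative Lipschitz function on a cube. Replace it by its Bernstein polynomial of degree $M$, a small power of $n$, at the cost of an error $C\|\phi\|_LM^{-1/2}$. By orthogonality and positivity, $\phi(H)$ is then a combination of the operators $\bigotimes_iQ_{k_i}J_{a_i}$, with coefficients at most $C\prod_i(k_i+1)\int\phi\,d\omega^{\otimes l}$.

By \eqref{Q1} and \eqref{cov}, each $\langle X,\bigotimes_iQ_{k_i}J_{a_i}X\rangle$ is a Lipschitz function of $g$ on $\mathcal E$, with constant $O_*(n^{-1/2})$. For light $X$ the constant is $O_*(n^{-1/2-1/9})$. Apply Gaussian concentration to Lipschitz extensions, and a union bound. In both cases all these quantities are w.o.p.\ within $M^Cn^{-1/20}$ of their means.

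The means are given by Lemma \ref{legs}. By admissibility, each factor $\cS_{ij}^k$ contributes at most $\varrho_n^k$, apart from an error $n^{-1/4+o(1)}$. Finally, $\sum_k(k+1)^2\varrho_n^k\le n^{o(1)}$ by (H3).
\end{proof}

Taking $X=n^{-1/2}I$ with one active leg, we get w.o.p., for all $w\ge0$,
\begin{equation}\label{global}
\tr w(H)\le n^{1+o(1)}\int w\,d\omega+n^{1-c}\|w\|_L.
\end{equation}
Let $K=\Sigma-1$ on $\OO$, extended by zero to all matrices. As a tensor, $K=\frac N2(\cA-\cA^0)$, where $\cA^0$ corresponds to $\Sigma=1$. By (H1), contracting any two legs of $K$ with $J_1$ or $J_2$ gives zero. So $K/N$ is admissible. Let $\Pi_\eta(H)$ be the projection onto the spectral subspace of $\OO$ on which $[H,[H,\cdot\,]]\le\eta^2$. Write $\tr_1$ for the partial trace over the first leg.

\begin{lemma}\label{band}
Let $n^{-c}\le\eta=o(1)$. Then w.o.p., for all $w\ge0$,
$$\big\|\tr_1[(w(H)\otimes1)K\Pi_\eta(H)K]\big\|\le n^{1+o(1)}\eta\int w\,d\omega+n^{1-c}\|w\|_L.$$
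\end{lemma}

\begin{proof}
It suffices to bound the quadratic form at the vectors $v$ of a $1/4$-net of the unit sphere, which has $e^{O(n)}$ elements. The form equals $n\langle X,(w(H)\otimes\Pi_\eta)X\rangle$, where $X=n^{-1/2}K(\cdot,v,\cdot,\cdot)$. Choose $O(1/\eta)$ trapezoidal functions $h_j\ge0$ of width $O(\eta)$, vanishing at $0$, such that $\sum_jh_j\le C$ and
$$1_{|x-y|\le\eta}\le\sum_jh_j(x)h_j(y)\qquad\text{on }\Omega^2\setminus\{(0,0)\}.$$
The point $(0,0)$ is irrelevant, since matrices in $\OO$ have zero compression to $\ker H$. So it suffices to bound $\langle X,\phi(H)X\rangle$ for $\phi=\sum_jw\otimes h_j\otimes h_j$. Note that $\int h_j\,d\omega\le C\eta$.

As a map from its first leg, $X$ has norm at most $n^{-1/2+o(1)}$. It is symmetric in its other two legs. Let $P$ project onto the singular directions of the second leg with singular value above $n^{-1/9}$. Its rank is at most $n^{2/9+o(1)}$. Split $X$ into four parts by applying $P$ or $1-P$ to the last two legs. As $\phi\ge0$, we may treat them separately.

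The part with two factors $P$ has norm at most $n^{-1/2+o(1)}\operatorname{rank}P\le n^{-1/4}$. The part with two factors $1-P$ is light. It is admissible because $|P|\le n^{1/9+o(1)}$, so Lemma \ref{flat} gives the required bound.

Finally let $X'$ be the part with $P$ on the last leg only; the remaining part is symmetric to it. Put $B_j=(Ph_j(H)P)^{1/2}$ and $X_j=(1\otimes1\otimes B_j)X'$. Then
$$\langle X',\phi(H)X'\rangle=\sum_j\langle X_j,(w(H)\otimes h_j(H)\otimes1)X_j\rangle,\qquad\sum_j|X_j|^2\le C|X|^2.$$
Approximate $B_j$ from an $n^{-1}$-net of the contractions on the range of $P$, which has $e^{o(n)}$ elements. The resulting tensors are light and admissible with two active legs. Lemma \ref{flat} applies to all of them at once, and summation over $j$ finishes the proof.
\end{proof}

The idea is now as follows. A matrix $Z$ that violates Proposition \ref{trans} is close to the range of $K\Pi_\eta$. Lemma \ref{band} shows that this range is too thin to adapt to a slight resampling of $H$. So $Z$ almost commutes with the resampled matrices as well, and this forces it to be close to a polynomial in $H$. On polynomials, $\Sigma$ is nondegenerate by Proposition \ref{tvclt}.

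\begin{proof}[Proof of Proposition \ref{trans}]
Let $\eps$ be small, $\ell=\lceil n^{\eps/11}\rceil$ and $\theta=\ell^{-9/10}$. Run the stationary Ornstein--Uhlenbeck process for $g$, and let $H_u$ be the corresponding matrices, with $H=H_\theta$. Then $\|H-H_0\|\le C\sqrt\theta$ w.o.p. Write $\E_0$ for expectation given time $0$. Put
$$F_k=HT_k(H^2-q)=Q_{2k+1}-Q_{2k-3},\qquad\cG=\frac1\ell\sum_{k=\ell+1}^{2\ell}(F_k\otimes F_k-F_{2k}\otimes H).$$
On $\mathcal E$ these operators have bounded norm.

For an odd polynomial $F$, let $F^{[1]}(x,y)=(F(x)-F(y))/(x-y)$ on $\Omega^2$, redefined as $0$ at $(0,0)$. Then $\partial_\alpha F=F^{[1]}(H)A_\alpha$. For odd $j$, a comparison of generating functions shows that $Q_j^{[1]}(x,y)=\sum_{i+i'=j-1}p_i^1(x)p_{i'}^2(y)$ away from $(0,0)$. So these functions are orthogonal in $L^2(\omega_1\otimes\omega_2)$, with squared norms $O(j)$. Away from $(0,0)$, $\omega\otimes\omega$ is dominated by a multiple of the symmetrization of $\omega_1\otimes\omega_2$. Moreover, $p_i^1-p_{i-4}^1$ is bounded on $\Omega\setminus\{0\}$ by \eqref{Q3}, and so is $F_k^{[1]}(0,\cdot)$. Hence
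\begin{equation}\label{dd}
\sup_{x\in\Omega}\int F_k^{[1]}(x,y)^2\,\omega(dy)\le Ck.
\end{equation}
Let $\cC$ be the span of the $Q_j(H_0)$ with odd $j\le8\ell$, and let $\Pi_\cC$ be the projection onto it.

\smallskip
\emph{Step 1: the conditional mean.} We claim that w.o.p.
\begin{equation}\label{step1}
|\langle Z',(\E_0\cG)Z\rangle|\le\ell^{-1/4}|Z'||Z|\qquad\text{for all }Z,Z'\in\OO\text{ with }Z'\perp\cC.
\end{equation}
Let $\cG_u$ be obtained from $\cG$ by replacing each $Q_j(H)$ by $e^{-j(\theta-u)/2}Q_j(H_u)$. Let $\mathcal B_u$ be obtained from $\cG_u$ by replacing each product $F\otimes F'$ by $\sum_\alpha\partial_\alpha F\otimes\partial_\alpha F'$. By It\^o's formula and Lemma \ref{wick}, in operator norm,
$$\E_0\cG=\cG_0+\int_0^\theta\E_0\mathcal B_u\,du+O_*(n^{-1/2}),$$
where $M=\ell$. The term $\cG_0$ is negligible because $\ell\theta=\ell^{1/10}$.

Up to a permutation of legs, $\mathcal B_u=\phi_u(H_u)(\cA^0+2K/N)$. Here $\phi_u$ is a combination of $O(\ell)$ distinct functions $Q_i^{[1]}\otimes Q_j^{[1]}$ with coefficients $O(1/\ell)$. By orthogonality, $\int\phi_u^2\,d\omega^{\otimes4}\le C\ell$. By Lemma \ref{flat} applied to $\phi_u^2$, the part that comes from $K$ has Euclidean norm at most $n^{o(1)}\sqrt\ell$. Its contribution is thus at most $n^{o(1)}\ell^{-2/5}$.

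The part that comes from $\cA^0$ maps $Z$ to a sum of terms $Q_i\cS^0[Q_{i'}ZQ_j]Q_{j'}$, where
\begin{equation}\label{S0}
N\cS^0[X]=J_1\tr(J_2X)+J_2\tr(J_1X)+J_1X^TJ_2+J_2X^TJ_1.
\end{equation}
By \eqref{Q2}, its matrix element between unit matrices $Z'$ and $Z$ is at most
$$\ell^C\Big(n^{-1}+n^{-1/2}\max_{j\le8\ell\text{ odd}}|\langle Z',Q_j(H_u)\rangle|\Big).$$
Lemma \ref{wick} gives $\E_0Q_j(H_u)=e^{-ju/2}Q_j(H_0)+O_*(n^{-1/2})$. For $Z'\perp\cC$, the conditional mean of $\langle Z',Q_j(H_u)\rangle$ is therefore $O_*(n^{-1/2})$. So is its conditional standard deviation, by \eqref{poinc}. Both bounds are uniform in $Z'$, and \eqref{step1} follows.

\smallskip
\emph{Step 2: the fluctuation.} Put $\Pi=\Pi_{\ell^{-2/5}}(H_0)$, $\mathcal R=H_0\otimes H_0$ and
$$\Theta=K\Pi K+\mathcal RK\Pi K\mathcal R+\Pi_\cC.$$
This operator depends only on $H_0$. We claim that w.o.p.
\begin{equation}\label{step2}
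\|\Theta^{1/2}(\cG-\E_0\cG)\Theta^{1/2}\|\le\ell^{-1/25}.
\end{equation}
Let $\Pi'=\Pi_{\ell^{-1/5}}(H)$. On the range of $\Pi$ we have $|[H,Z]|\le C\ell^{-2/5}|Z|$. Hence $\|(1-\Pi')\Pi\|\le C\ell^{-1/5}$ and $\Pi\le2\Pi'+C\ell^{-2/5}$. Also $\|\mathcal R-H\otimes H\|\le C\sqrt\theta$, and $\Pi_\cC$ has rank $O(\ell)$. So Lemma \ref{band} and \eqref{global} give
\begin{equation}\label{thin}
\|\tr_1[(w(H)\otimes1)\Theta]\|\le n^{1+o(1)}\ell^{-1/5}\int w\,d\omega+n^{1-c}\|w\|_L.
\end{equation}
Let $F$ be one of the factors in $\cG$. Expand $\partial_\alpha F$ in an eigenbasis of $H$ and use \eqref{cov}. This yields
$$\Big\|\sum_\alpha(\partial_\alpha F\otimes1)\Theta(\partial_\alpha F\otimes1)\Big\|\le\frac{2\|\Sigma\|}N\sup_{x\in\Omega}\big\|\tr_1[(F^{[1]}(x,H)^2\otimes1)\Theta]\big\|.$$
By \eqref{dd} and \eqref{thin}, the right side is at most $n^{o(1)}\ell^{4/5}$. The same holds on the second leg, as $\Theta$ commutes with $\mathcal F$. So $\|\sum_\alpha\partial_\alpha\cG\,\Theta\,\partial_\alpha\cG\|\le n^{o(1)}\ell^{4/5}$. Given time $0$, the vector $g$ has covariance at most $\theta$. Thus \eqref{mpoinc} bounds the left side of \eqref{step2} by $n^{o(1)}(\theta\ell^{4/5})^{1/2}=n^{o(1)}\ell^{-1/20}$ in every $L^p$.

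\smallskip
\emph{Step 3: conclusion.} Suppose that $Z\in\OO$, $|Z|=1$ and $\langle Z,\Sigma Z\rangle+|[H,Z]|^2\le\ell^{-10}$. Write $\approx$ for equality up to $O(\ell^{-c})$. Since $|[H_0,Z]|\le C\sqrt\theta$, we have $Z\approx\Pi Z$. Since $\Sigma Z\approx0$, we get $Z\approx Z_1:=-K\Pi Z$. Put $Z'=(1-\Pi_\cC)\mathcal RZ_1$. Both $Z_1$ and $Z'$ are of the form $\Theta^{1/2}X$ with $|X|\le n^{o(1)}$. So \eqref{step1} and \eqref{step2} give $\langle Z',\cG Z_1\rangle\approx0$.

On the other hand, $T_k^2-T_{2k}=2$. Hence $\cG-2H\otimes H$ is given by an $O(\ell^2)$-Lipschitz function on $\Omega^2$ that vanishes on the diagonal. Therefore $\cG Z_1\approx\cG Z\approx2HZH\approx2\mathcal RZ_1$. It follows that $Z'\approx0$, so that $H_0^2Z\approx\mathcal RZ_1$ is close to an element of $\cC$.

Multiply by a polynomial of degree $\ell$ in $H_0^2$ that approximates $H_0^{-2}$ on the nonzero spectrum. The projection of $Z$ onto $\ker H_0$ has norm at most $C|[H_0,Z]|$. We conclude that
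$$Z\approx Z_2=\sum_{k\le5\ell}a_kQ_{2k-1}(H_0)$$
for some real $a_k$. By \eqref{global} and orthogonality, $|Z_2|^2\le n^{1+o(1)}\sum a_k^2$. By \eqref{eigen} and $v_k\ge2k$,
$$\langle Z_2,\Sigma Z_2\rangle=\frac N2\sum_{k,l}\frac{a_ka_l}{kl}\Gamma_{kl}\ge N\sum_ka_k^2\ge n^{-o(1)}.$$
This contradicts $\Sigma Z\approx0$.
\end{proof}

\section{A hidden Gaussian component}\label{hidden}

Let $a,a'$ be antisymmetric matrices of sizes $s$ and $t$, independent of each other and of $Y$, with independent $\mathrm N(0,1/n)$ entries above the diagonal. Let $O=(1-a)(1+a)^{-1}$ and $O'=(1-a')(1+a')^{-1}$. Then $\Phi=OYO'^T$ has the same singular values as $Y$. With $X$ a standard Gaussian $s\times t$ matrix, let
$$P_uf(B)=\E f\big(e^{-u/2}B+\sqrt{1-e^{-u}}\,X\big).$$

\begin{theorem}\label{div}
Assume {\rm(H1)--(H3)}. Fix $\eps,p>0$ and let $0<\theta\le n^{-\eps}$. There is a random matrix $Y^-$, independent of $X$, such that the laws of $\Phi$ and of $e^{-\theta/2}Y^-+\sqrt{1-e^{-\theta}}\,X$ differ by $O(n^{-p})$ in total variation.
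\end{theorem}

An approximate reversal of the heat flow was used for independent entries in \cite{EPRSY}. We reverse the flow by moving the matrix itself, in the spirit of the approximate transport maps of \cite{BFG,FG}. The point is to do so without losing powers of the dimension.

Let $\xi$ be the standard Gaussian vector that underlies $(g,a,a')$. In this section $\nabla$ and $\delta$ refer to $\xi$, and a leg of a tensor is any Euclidean space of dimension $O(n^2)$. Thus $\Phi$ has one leg. For a tensor $V$ with at least two legs, let $\tn V$ be the largest operator norm obtained by dividing the legs into two nonempty groups. For one leg put $\tn V=|V|/n$. A smooth tensor field $V(\xi)$ is called \emph{tame} if $\E\tn{\nabla^lV}^p\le n^{o(1)}$ for all fixed $l\ge0$ and $p$.

\begin{lemma}\label{tame}
~
\begin{itemize}
\item[(a)] The contraction along one leg of two tame fields, each with at least two legs, is tame.
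\item[(b)] If $\cM$ is a tame symmetric operator and $\int|\hat h(u)|(1+|u|)^l\,du\le n^{o(1)}$ for all $l$, then $h(\cM)$ is tame.
\item[(c)] If $V=(V_\alpha)$ is tame and has at least one leg besides $\alpha$, then $\delta V$ is tame.
\item[(d)] $\Phi$ is tame.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Divide the free legs of $V$ and $V'$ into nonempty sets of inputs and outputs. After exchanging $V$ and $V'$ if necessary, $V'$ has an input and $V$ has an output. Regard the common leg as an output of $V'$ and an input of $V$. The contraction is then a product $(V\otimes1)(1\otimes V')$, of norm at most $\tn V\,\tn{V'}$. Now use the Leibniz rule.

(b) By Duhamel's formula, $\nabla^le^{iu\cM}$ is a sum of integrals of chains of derivatives of $\cM$ and unitary operators. Apply the inequality from (a) and integrate against $\hat h$.

(c) We adapt the proof of the Khintchine inequality by integration by parts \cite{Tro}. Suppose first that $V$ has at least three legs. View $B=\delta V$ as a matrix for some division of its legs, and pass to symmetric dilations. Then
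$$\E\tr B^{2p}=\sum_{i+j=2p-2}\sum_\alpha\E\tr(V_\alpha B^i\,\partial_\alpha B\,B^j)\le4p\,\E\big[\tn V\,\tn{\nabla B}\tr B^{2p-2}\big],$$
by the Cauchy--Schwarz inequality in an eigenbasis of $B$. Let $a_l$ be the infimum of all $a\ge0$ such that $\tn{\delta\nabla^lV}$ is $O(n^a)$ in every $L^p$. Apply the last inequality to $\nabla^lV$, use H\"older's inequality and $\nabla\delta V=V+\delta\nabla V$, and let $p\to\infty$. This gives $2a_l\le a_{l+1}$. But $a_l\le2$ for all $l$, since a divergence is a sum of $O(n^2)$ terms. So all $a_l$ vanish, and the commutation rule gives the claim. If $V$ has two legs, the same argument bounds all derivatives of $\delta V$, and \eqref{poinc} bounds $|\delta V|$.

(d) For $l\ge1$, the derivative of $\Phi$ in $l$ directions is a sum of terms $n^{-(l-1)/2}B_0\zeta_1B_1\cdots\zeta_lB_l$. Here $\|B_i\|\le C(1+\|H\|)$, and each matrix $\zeta_i$ is the image of one of the directions under a linear map of norm $n^{o(1)}$. The multiplication tensor $(B,B')\mapsto n^{-1/2}BB'$ has $\tn\cdot\le C$. So the inequality from (a) applies.
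\end{proof}

\begin{proof}[Proof of Theorem \ref{div}]
For a matrix valued field $\Psi$ put $\cM_\Psi=\nabla\Psi\,\nabla\Psi^T$. We have $O^{-1}dO=-2(1-a)^{-1}da\,(1+a)^{-1}$, and $\|a\|,\|a'\|\le C$ w.o.p. So the quadratic form of $\cM_\Phi$ at $OZO'^T$ is at least
$$\langle Z,\Sigma Z\rangle+\frac cn\big(|ZY^T-YZ^T|^2+|Z^TY-Y^TZ|^2\big).$$
The two differences are the blocks of the commutator in Proposition \ref{trans}. By a diagonal argument there is a deterministic $r=n^{-o(1)}$ such that the spectrum of $\cM_\Phi$ lies in $[4r,1/(4r)]$ w.o.p. Choose a smooth $h$ as in Lemma \ref{tame}(b) with $h(x)=1/x$ on $[r,1/r]$, and define
$$\mathcal V(\Psi)=\tfrac12\,\delta\big(h(\cM_\Psi)\nabla\Psi\big)-\tfrac12\Psi.$$
We solve $\dot\Phi_u=\mathcal V(\Phi_u)$ to a fixed order $J$. That is, we put $\Phi_u=\sum_{j\le J}u^jB_j$, where $B_0=\Phi$ and
$$(j+1)!\,B_{j+1}=\partial_u^j\,\mathcal V(\Phi_u)\big|_{u=0}.$$
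The right side involves only $B_0,\dots,B_j$. By Lemma \ref{tame} and Duhamel's formula, all $B_j$ are tame, and so are all $u$-derivatives of $\mathcal V(\Phi_u)$, uniformly in $|u|\le1$. Taylor's formula gives $\E|\dot\Phi_u-\mathcal V(\Phi_u)|\le|u|^Jn^{1+o(1)}$. For $|u|\le\theta$ and large $J$ this is $O(n^{-p})$. Put $Y^-=\Phi_{-\theta}$.

Let $\chi_0$ be a $1/r$-Lipschitz cutoff, equal to $1$ on $[2r,1/(2r)]$ and to $0$ outside $[r,1/r]$. Let $\chi$ be the minimum of $\chi_0$ over the spectra of all $\cM_{\Phi_u}$ with $-\theta\le u\le0$. By tameness, $\chi=1$ w.o.p., and the moments of $|\nabla\chi|$ decay faster than every power of $n$.

Let $f$ be continuous with $|f|\le1$, and put $f_u=P_{-u}f$ for $u<0$. On $\{\chi>0\}$, $h(\cM_{\Phi_u})$ is the inverse of $\cM_{\Phi_u}$. Integration by parts therefore cancels the Laplacian in $\partial_uf_u$ and leaves
$$\frac d{du}\E\,\chi f_u(\Phi_u)=\E\Big\langle(\nabla f_u)(\Phi_u),\ \chi\big(\dot\Phi_u-\mathcal V(\Phi_u)\big)+\tfrac12h(\cM_{\Phi_u})\nabla\Phi_u\nabla\chi\Big\rangle.$$
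Since $|\nabla f_u|\le|u|^{-1/2}$, integration over $[-\theta,0]$ gives $\E f(\Phi)-\E P_\theta f(Y^-)=O(n^{-p})$, uniformly in $f$.
\end{proof}

\section{Sufficiency of the Chebyshev traces}\label{suff}

Let $M=\lceil n^\eps\rceil$, where $\eps$ is small compared with $c_0$, and let $\theta=M^{-1/2}$. Take $Y^-$ from Theorem \ref{div} with $p=10$. Let $(Y_u)$ be the process with semigroup $P_u$ started at $Y^-$, and let $\cL$ be its generator. The spectrum of $Y_\theta$ has law $\PP_n$ up to $O(n^{-10})$. We first transfer what we know about it back to time $0$.

\begin{lemma}\label{back}
With probability $1-O(n^{-1/5})$,
\begin{equation}\label{init}
\max_i|x_i(Y^-)|\le2\cosh(0.9\,\theta),\qquad\sum_{k\ge1}|\tau_k(Y^-)|\,e^{-k(\theta-2\theta^2)}\le M^C.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of matrices with $\max|x_i|\le2+n^{-1/5}$ and $|\tau_k|\le M^C$ for $k\le M$. Call $Y^-$ \emph{good} if $\mathbb P(Y_\theta\in\mathcal K\mid Y^-)\ge1/2$. By Proposition \ref{tvclt}, this has probability $1-O(n^{-10})$. For good $Y^-$, the distance from $Y_\theta$ to $\mathcal K$ is conditionally subgaussian. Within distance $\Delta$ of $\mathcal K$, the gradient of $\tau_k$ is at most $Ck^2\exp(Ck(n^{-1/5}+\Delta n^{-1/2})^{1/2})$. So the conditional $L^M$ norms of $\tau_1(Y_\theta),\dots,\tau_M(Y_\theta)$ are at most $M^C\le N^{1/4}$.

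Put $\tilde\tau_k=\tau_k-m_k^0$. For $j\ge1$, $\tr J_aQ_{2j}$ is a linear combination of $\tau_1,\dots,\tau_j$. Hence \eqref{exact} for $\Sigma=1$, together with \eqref{S0} and \eqref{Q2}, gives
$$\cL\tilde\tau_k=-k\tilde\tau_k+r_k,\qquad\langle\nabla_Y\tau_k,\nabla_Y\tau_l\rangle=4k^2\delta_{kl}+r_{kl}.$$
Here $r_k$ is a quadratic and $r_{kl}$ a linear polynomial in the $\tau_j$, with coefficients $O(M^C/N)$. If $\tau_j$ is given degree $j$, their degrees are less than $k$ and $k+l$, respectively.

On polynomials in the $\tau_j$ of degree at most $k\le M$, use the weighted $\ell^1$ norm in which a monomial with $j$ factors has norm $N^{j/4}$. Then $\cL=-\deg+\cL'$. Each term of $\cL'$ either removes a factor, or adds at most one and carries $1/N$. So $\|\cL'\|\le M^CN^{-1/4}\le1$, and $\|e^{-u\cL}\|\le e^{(k+1)u}$ for $u\ge0$. By Duhamel's formula, $e^{-\theta\cL}\tilde\tau_k-e^{k\theta}\tilde\tau_k$ has norm at most $e^{k\theta}M^CN^{-1/2}$. Applying $P_\theta$, we find for good $Y^-$ that
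\begin{equation}\label{pull}
\tilde\tau_k(Y^-)=e^{k\theta}\big(\E[\tilde\tau_k(Y_\theta)\mid Y^-]+O(M^Cn^{-1/2})\big),\qquad k\le M.
\end{equation}
In particular $|\tau_k(Y^-)|\le M^Ce^{k\theta}$ for $k\le M$.

Choose an even $k\le M$ with $e^{k\theta}$ of order $n^{4/3}$. By \eqref{eigen}, \eqref{decay} and (H3), $\E\tilde\tau_k(Y)=O(M^Cn^{-1/2})$. So \eqref{pull} gives $\E[\tau_k(Y^-);\text{good}]\le n$. Write $2\vee\max|x_i(Y^-)|=2\cosh r$ with $r\ge0$. Then $e^{kr}\le\tau_k(Y^-)+Cn$ by \eqref{tau}, and Markov's inequality gives $\mathbb P(r>0.9\,\theta)=O(n^{-1/5})$. Outside this event, $|\tau_k(Y^-)|\le Cne^{0.9k\theta}$ for all $k$. This controls the terms $k>M$ in \eqref{init}.
\end{proof}

Let $\bar x_i$ be defined by $\mathrm{MP}([\bar x_i,2])=i/s$. Call a matrix \emph{rigid} if
$$\max_i|x_i|\le2+Cn^{-1/2}\qquad\text{and}\qquad N\sum_i(x_i-\bar x_i)^2\le M^C.$$
We show in the appendix that, given \eqref{init}, $Y_{\theta-\theta^2}$ is rigid w.o.p. The same arguments apply when $\Sigma=1$ and $Y^-$ is standard Gaussian. So $X$ is rigid with probability tending to $1$.

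\begin{proof}[Proof of Theorem \ref{main}]
Let $f$ be a function of the spectrum with $|f|\le1$. Put $\bar f(y)=\int f\,d\PP_n^0(\,\cdot\mid\tau=y)$ and $f_0=f-\bar f(\tau)$, regarded as a function of an $s\times t$ matrix. A polynomial of degree at most $2d$ that is invariant under left and right rotations is a function of $\tau$. By averaging over rotations, $f_0$ is therefore orthogonal to all polynomials of degree at most $2d$ under the law of $X$. With $v=\theta^2/2=1/(2M)$, it follows that
$$\E\,(P_vf_0)(X)^2\le4e^{-2vd}.$$
The Cauchy--Schwarz inequality gives Wang's Harnack inequality \cite{Wan},
$$P_v\psi(B)^2\le e^{|B-B'|^2/v}\,P_v(\psi^2)(B').$$
Take $\psi=P_vf_0$, which depends only on singular values. Any two rigid matrices can be rotated so that $|B-B'|^2\le M^C$. Integrating over rigid $B'$ with the law of $X$, we obtain for rigid $B$
$$P_{\theta^2}f_0(B)^2\le8\exp(M^C-d/M)\le n^{-1},$$
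provided that $\eps$ is small enough. Apply this to $B=Y_{\theta-\theta^2}$. It gives $\int f_0\,d\PP_n=O(n^{-1/5})$. Finally, $\int\bar f(\tau)\,d\PP_n=\int\bar f\,d\gamma_n+O(n^{-1/3})$ by Proposition \ref{tvclt}.
\end{proof}

\section{The likelihood ratio and local statistics}\label{lr}

By Proposition \ref{tvclt} and \eqref{decay} for $\Sigma=1$, the law of $\tau$ under $\PP_n^0$ is within $O(n^{-1/3})$ of $\gamma_n^0$.

\begin{proof}[Proof of Theorem \ref{dich}]
(a) The ratios $v_k/2k$ are bounded and at least $1$. By \eqref{decay}, $v_k/2k-1$ and $m_k-m_k^0$ decay geometrically in $k$, uniformly in $n$. So under $\gamma_n^0$, the density $L_n$ is bounded in $L^p$ for some $p>1$, and $\log L_n$ is bounded in $L^1$. Put $L_n'=L_n\wedge n^{1/10}$. With $f$ and $\bar f$ as above, Theorem \ref{main} gives, up to negative powers of $n$,
$$\int f\,d\PP_n=\int\bar fL_n\,d\gamma_n^0=\int\bar fL'_n\,d\gamma_n^0=\int\bar f(\tau)L_n'\,d\PP_n^0=\int fL_n'\,d\PP_n^0.$$
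Under $\PP_n^0$, the $L_n'$ are uniformly integrable and the $\log L_n'$ are tight. This yields contiguity in both directions.

(b) For fixed $J$, consider $J^{-1}\sum_{k=2}^{J+1}(\tau_k-m_k^0)^2/2k$. Under $\gamma_n^0$ it has mean $1$. Under $\gamma_n$ its mean is at least $3/2-o(1)$, by \eqref{decay}. Both variances are $O(1/J)$. Proposition \ref{tvclt} does not need (H3), so $\dtv(\PP_n,\PP_n^0)\ge1-O(1/J)-o(1)$. Let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{local}]
We work under $\PP_n^0$. For fixed $k$,
$$\langle\nabla F_n,\nabla\tau_k\rangle=\frac4N\sum_i(x_i+q)T_k'(x_i)\,\partial_iF_n.$$
In $L^1$ this is $O(n^{-1/3})$ in the first case. It is $O(n^{-1})$ in the second, because each $a_n\Delta_l$ is bounded on the support of $\varphi$. Center $F_n$, fix $J$ and put $\psi_n(y)=\E F_n\exp(\mathrm i\sum_{k\le J}y_k(\tau_k-m_k^0))$. By \eqref{eigen} and integration by parts, $\partial_k\psi_n=-2ky_k\psi_n+o(1)$, locally uniformly. As $\psi_n(0)=0$, we get $\psi_n\to0$. So $F_n$ is asymptotically uncorrelated with every bounded continuous function of $\tau_1,\dots,\tau_J$. Along a subsequence on which all $m_k$ and $v_k$ converge, such functions approximate $L_n'$ arbitrarily well in $L^1$. Theorem \ref{dich}(a) now gives the claim.
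\end{proof}

\appendix
\section{Rigidity along characteristics}

We use the method of characteristics as in \cite{HL}, with a moving barrier at the edge as in \cite{AH}. Keep the notation of Section \ref{suff} and put $\theta_1=\theta-\theta^2$.

\begin{prop}
Conditionally on any $Y^-$ that satisfies \eqref{init}, $Y_{\theta_1}$ is rigid w.o.p.
\end{prop}

\begin{proof}
Let $S(z)=N^{-1}\sum_i(x_i+q)/(x_i-z)$, evaluated at $Y_u$. It\^o's formula gives
$$dS=\Big[\Big(\partial_z-\frac1{z+q}\Big)(S^2+zS+1)+\frac{z+q}NS''\Big]du+d\mathfrak m,$$
where the martingale $\mathfrak m$ has quadratic variation $4N^{-3}|z+q|^2\sum_i(x_i+q)|x_i-z|^{-4}\,du$. Write $z=w+1/w$ with $w=e^{r+\mathrm i\vartheta}$ and $0<\vartheta<\pi$. We keep $r>0$ below a small constant, so that $|z+q|\ge c$. Put
$$\eta=\im z=2\sinh r\sin\vartheta,\qquad R=S+1/w,\qquad\Lambda=N\eta|R|.$$
At time $0$ we have $R=-\frac{z+q}{N(w-1/w)}\sum_k\tau_kw^{-k}$. By \eqref{init}, $\Lambda\le M^C\sin\vartheta$ at that time whenever $r\ge\theta-2\theta^2$.

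Follow a characteristic $w_u=e^{-u}w_0$ up to a time $u_1\le\theta_1$. Since $S^2+zS+1=R^2+(w-1/w)R$, we obtain
$$dR=aR\,du+d\Xi,\qquad a=1+2S'-\frac{w-1/w+R}{z+q},\qquad d\Xi=\frac{z+q}NS''\,du+d\mathfrak m.$$
We have $|S'|\le\im S/\eta$ and $-\dot\eta=\eta+2\im(-1/w)$. Hence $|a|\le-\dot\eta/\eta+C+C|R|/\eta$.

Put $\nu=Nr_{u_1}\sin^2\vartheta$ and stop when $\Lambda$ reaches $\nu/\log n$. Until then $\int|R|\eta^{-1}du\le1$ and $\im S/\eta\le C/r$. Gronwall's lemma gives
\begin{equation}\label{gron}
\Lambda_u\le C\log n\,\Big(\Lambda_0+\sup_{v\le u}N\eta_v|\Xi_v|\Big).
\end{equation}
Let $\Delta_v$ be a deterministic lower bound for the distance from $z_v$ to the $x_i$. The exponential martingale inequality gives w.o.p., up to the stopping time,
\begin{equation}\label{noise}
N|\Xi_u|\le C\int_0^u\frac{dv}{r_v\Delta_v}+C\log n\,\Big(\int_0^u\frac{dv}{r_v\Delta_v^2}\Big)^{1/2}+n^{-1}.
\end{equation}

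\emph{The edges.} Put $r^*(u)=n^{-1/4}+(1-\theta)(\theta_1-u)$, and stop also when $\max|x_i|$ reaches $2\cosh r^*(u)$. By \eqref{init}, this does not happen at time $0$. For $u_1$ in a grid of mesh $n^{-10}$ that contains $\theta_1$, take the characteristic with $r_{u_1}=r^*(u_1)$ and with $\vartheta$ small such that $\nu=n^{-1/100}$. It starts at $r_0\ge\theta-2\theta^2$, and $\vartheta/r_{u_1}\le n^{-1/8}$. We may take $\Delta_v=cr_v(\vartheta+\theta(u_1-v))$. Then \eqref{gron} and \eqref{noise} give
$$\Lambda\le M^C(\vartheta/r_{u_1})^{1/2}\le n^{-1/20}.$$
So $\Lambda$ does not cause a stop, and $N\eta\im S=o(1)$ near time $u_1$. An eigenvalue that reaches the upper barrier in the grid interval before $u_1$ would be within $O(\eta)$ of $z$, and would force $N\eta\im S\ge c$. The lower barrier is treated with $\pi-\vartheta$. Thus $\max|x_i|\le2+Cn^{-1/2}$ at time $\theta_1$.

\emph{The counting function.} Take $u_1=\theta_1$ and $\Delta_v=\eta_v$. Then \eqref{gron} and \eqref{noise} give $\Lambda\le M^{C_1}$ for an absolute constant $C_1$, and no stop occurs if $\nu\ge M^{C_1+1}$. By a union bound over a grid, this holds for all such $z$ at once.

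For smaller $\eta$, move vertically up to a point where $\nu$ is of order $M^{C_1+1}$. Both $S$ and $-1/w$ are Stieltjes transforms of positive measures. For such a transform $G$, the function $\eta\im G$ increases with $\eta$, and $|G'|\le\im G/\eta$. So both functions change by at most $M^C/(N\eta)$ on the way. Consequently
$$\Big|\sum_i\frac1{x_i-z}-s\int\frac{\mathrm{MP}(dx)}{x-z}\Big|=\frac{N|R|}{|z+q|}\le\frac{M^C}\eta$$
for all $z$ with $\eta>0$ in a fixed neighborhood of $[-2,2]$. The Helffer--Sj\"ostrand formula (see \cite[Chapter 11]{EY}) turns this into
$$\sup_E\big|\#\{i:x_i\ge E\}-s\,\mathrm{MP}([E,\infty))\big|\le M^C.$$
Together with the bound at the edges and $\sum_i(\bar x_i-\bar x_{i+1})^2\le C/n$, this gives $N\sum_i(x_i-\bar x_i)^2\le M^C$.
\end{proof}

\end{document}
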